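\documentclass[a4paper, 12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath, amsfonts, amssymb, amsthm, mathtools}
\usepackage{indentfirst}
\usepackage{enumitem}
\usepackage{lmodern}
\usepackage[colorlinks, linkcolor = purple, citecolor = purple]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem*{theorem*}{Theorem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rel}{rel}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
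\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\normxi}[1]{\Vert{#1}\Vert_\xi}
\newcommand{\norms}[1]{\Vert{#1}\Vert_2}
\newcommand{\normf}[1]{\Vert{#1}\Vert_F}

\begin{document}

\title{The approximability of subset selection for matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how closely a polynomial-time algorithm can approach the best choice of $k$ columns of a rational $m \times n$ matrix, when the objective is the norm of the pseudoinverse of the chosen submatrix. For the Frobenius norm we find the threshold, constant included: the ratio $(1+\eps)\sqrt{k/(k-m+1)}$ is achievable, and the ratio $(1-\eps)\sqrt{k/(k-m+1)}$ is NP-hard for every efficiently computable, polynomially bounded $k = k(m)$. The lower bound also holds in the spectral norm. For $k = m$ it raises the known hardness from a constant to $(1-\eps)\sqrt{m}$. The same reduction shows that, unless $\mathrm{P} = \mathrm{NP}$, the classical Frobenius norm factors $\sqrt{r+1}$ for approximation by $r$ columns and $r+1$ for cross approximation cannot be reduced by any fixed fraction, even when the benchmark is the best choice of columns and rows instead of the truncated SVD. These reductions use ill-conditioned matrices. For matrices with orthonormal rows we rule out the spectral norm ratio $m^{1-\eps}/(k-m+\sqrt{m})$, assuming $\mathrm{NP} \not\subseteq \mathrm{BPP}$. For $k \geq m + \sqrt{m}$, an algorithm based on the barrier method matches this bound up to the factor $O(m^{\eps})$.
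\end{abstract}

\section{Introduction}

\subsection{Subset selection and its approximation ratio}

Let $X \in \R^{m \times n}$ have rank $m < n$. We write $\overline{a,b} = \{a, \dots, b\}$, and for $\cS \subseteq \overline{1,n}$ we let $X_\cS$ be the matrix formed by the columns $x_j$, $j \in \cS$. The following problem asks for a few columns that span $\R^m$ as stably as possible.

\begin{problem}[Subset selection for matrices]\label{prm:subset}
Given $X$, a number $k \in \overline{m,n}$ and a norm $\xi \in \{2, F\}$, find a set attaining
\[
\opt_\xi(X,k) = \min \left\{ \normxi{X_\cS^\dag} \,:\, |\cS| \leq k,\ \rank X_\cS = m \right\}.
\]
\end{problem}

The problem is NP-hard~\cite{CM, NST}, so it is solved approximately. Most guarantees compare the output with the whole matrix. For example, the barrier algorithm of Kozyrev and Osinsky~\cite{KO} selects $k$ columns in $O(nkm^2)$ operations and ensures
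\begin{equation}\label{eqn:KO}
\normxi{X_\cS^\dag}^2 \leq \frac{n}{\left(\sqrt{k} - \sqrt{m-1}\right)^2}\, \normxi{X^\dag}^2\,, \quad \xi \in \{2,F\}\,.
\end{equation}
The quality of such a bound is usually judged by exhibiting a matrix all of whose subsets are poor. This leaves open what happens on a matrix that does contain an excellent subset. Can an efficient algorithm find a comparable one?

We say that an algorithm has \textit{approximation ratio} $\rho$ if it always returns a feasible set with $\normxi{X_\cS^\dag} \leq \rho \opt_\xi(X,k)$. All ratios in this paper refer to norms, not to their squares. Input matrices have rational entries written in binary. A ratio is called \textit{NP-hard} if a polynomial-time algorithm achieving it in all sufficiently large dimensions would imply $\mathrm{P} = \mathrm{NP}$. For $k = m$, the known algorithms have ratios that grow as a power of $m$, whereas the hardness results known to us exclude only a constant.

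\subsection{Applications}

In statistics, the cases $\xi = F$ and $\xi = 2$ of Problem~\ref{prm:subset} are called A-optimal and E-optimal design without repetitions~\cite{ALSW, NST}. Uses in feature selection, regression and graph algorithms are described in~\cite{AB}.

The application that motivates~\cite{KO} is low-rank approximation built from columns and rows of a matrix. Its two basic forms are as follows.

\begin{problem}[Column approximation]\label{prm:column}
Given a matrix $A$ and a number $r$, find a set $\cC$ of at most $r$ columns minimizing $\normxi{A - A_\cC A_\cC^\dag A}$.
\end{problem}

\begin{problem}[Cross approximation]\label{prm:cross}
Given a matrix $M$ and a number $r \leq \rank M$, find sets $\cR$ of $r$ rows and $\cC$ of $r$ columns, with $M_{\cR,\cC}$ invertible, minimizing $\normxi{M - M_{:,\cC} M_{\cR,\cC}^{-1} M_{\cR,:}}$.
\end{problem}

In the Frobenius norm, polynomial-time algorithms come within the factor $\sqrt{r+1}$ of the error of the rank-$r$ truncated SVD for Problem~\ref{prm:column}~\cite{DRVW, DR, Osi}, and within the factor $r+1$ for Problem~\ref{prm:cross}~\cite{ZO, CK}. The SVD error is a lower bound on the optimum, so these factors are also approximation ratios. Since this lower bound can be far from the optimum, one could hope for much better ratios. We show that they do not exist unless $\mathrm{P} = \mathrm{NP}$.

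\subsection{Our contributions}

Call a function $k(m) \geq m$ \textit{admissible} if both its value and the time needed to compute it are bounded by a polynomial in $m$. Examples are $m$, $m + \lceil \sqrt{m} \rceil$ and $2m$. Let $\eps > 0$ be any fixed number.

\begin{enumerate}
    \item For every admissible $k$ and both norms, the ratio
    \begin{equation}\label{eqn:threshold}
    (1-\eps)\sqrt{\frac{k}{k-m+1}}
    \end{equation}
    is NP-hard for Problem~\ref{prm:subset} (Theorem~\ref{thm:main}). For the Frobenius norm, a deterministic polynomial-time algorithm achieves~\eqref{eqn:threshold} with $1+\eps$ in place of $1-\eps$ (Theorem~\ref{thm:algorithms}).

    \item In both norms, the ratio $(1-\eps)\sqrt{r+1}$ is NP-hard for Problem~\ref{prm:column}, and the ratio $(1-\eps)(r+1)$ is NP-hard for Problem~\ref{prm:cross} (Theorem~\ref{thm:lowrank}). Thus the Frobenius norm algorithms cited above have asymptotically optimal ratios, including the leading constant.

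    \item If $\mathrm{NP} \not\subseteq \mathrm{BPP}$, then for every admissible $k$ no polynomial-time algorithm for the spectral norm version of Problem~\ref{prm:subset} has ratio
    \[
    \frac{m^{1-\eps}}{k - m + \sqrt{m}}\,,
    \]
    even if the rows of $X$ are orthonormal up to a common factor (Theorem~\ref{thm:orthonormal}). Combining~\eqref{eqn:KO} with a known rounding procedure gives the ratio $O(k/(k-m+1))$. For $k \geq m + \sqrt{m}$ the two bounds agree up to the factor $O(m^\eps)$.
\end{enumerate}

The matrices in the first two items have entries of polynomial bit length, but they are exponentially ill-conditioned. For the spectral norm with $k - m$ much smaller than $\sqrt{m}$, a polynomial gap remains between our lower and upper bounds. Proposition~\ref{stt:gtz} shows that for $k = m$ a gap reduction improving~\eqref{eqn:threshold} to $(1+\eps)\sqrt{m}$ would disprove the Goreinov--Tyrtyshnikov--Zamarashkin conjecture, unless $\mathrm{P} = \mathrm{NP}$.

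\subsection{Related work}

We discuss algorithms first and lower bounds second. Table~\ref{tbl:summary} places our results next to the best ratios available.

\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
Problem & Hard ratio (this paper) & Achievable ratio \\
\hline\hline
\ref{prm:subset}, $\xi = F$, $k = m$ & $(1-\eps)\sqrt{m}$ & $\sqrt{m}$ \cite{NST} \\
\hline
\ref{prm:subset}, $\xi = F$, $k \geq m$ & $(1-\eps)\sqrt{\frac{k}{k-m+1}}$ & $(1+\eps)\sqrt{\frac{k}{k-m+1}}$ (Thm.~\ref{thm:algorithms}) \\
\hline
\ref{prm:subset}, $\xi = 2$, $k = m$ & $(1-\eps)\sqrt{m}$ & $m$ (from \cite{NST}) \\
\hline
\ref{prm:subset}, $\xi = 2$, $k \geq m + \sqrt{m}$ & $m^{1-\eps}/(k-m)$ ${}^{*}$ & $O\big(k/(k-m)\big)$ (Thm.~\ref{thm:algorithms}) \\
\hline
\ref{prm:column}, $\xi = F$ & $(1-\eps)\sqrt{r+1}$ & $\sqrt{r+1}$ \cite{DR} \\
\hline
\ref{prm:cross}, $\xi = F$ & $(1-\eps)(r+1)$ & $r+1$ \cite{CK} \\
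\hline
\end{tabular}
\caption{Approximation ratios in polynomial time. The entry marked ${}^{*}$ assumes $\mathrm{NP} \not\subseteq \mathrm{BPP}$. The other hardness results assume $\mathrm{P} \neq \mathrm{NP}$.}
\label{tbl:summary}
\end{table}

\subsubsection{Approximation algorithms}

Bounds relative to $\normxi{X^\dag}$ were obtained by greedy removal and sampling~\cite{AB}, by interlacing polynomials~\cite{XX}, by the barrier method~\cite{KO}, and most recently by column exchange and volume sampling~\cite{KO2, KO3}.

Bounds relative to the optimum come from the literature on experimental design. Nikolov, Singh and Tantipongpipat~\cite{NST} obtained the Frobenius norm ratio $\sqrt{m}$ for $k = m$, and the ratio $\sqrt{k/(k-m+1)}$ when a column may be selected several times. For the spectral norm with repetitions, see~\cite{LWZ}. Without repetitions, ratios close to $1$ are known when $k/m$ is large~\cite{ALSW, NST, LZ}.

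\subsubsection{Lower bounds}

\c{C}ivril and Magdon-Ismail~\cite{CM} proved that the spectral norm version of Problem~\ref{prm:subset} is NP-hard, by a reduction from exact cover that yields a constant gap. For the Frobenius norm with $k = m$, hardness of some constant ratio is proved in~\cite{NST}. That paper also shows that $\sqrt{k/(k-m+1)}$ cannot be improved by an analysis that compares the output with the natural convex relaxation. This does not restrict other algorithms. Likewise, the example in~\cite{DRVW} shows only that $\sqrt{r+1}$ is sharp relative to the SVD.

For Problem~\ref{prm:column} in the Frobenius norm, \c{C}ivril~\cite{Civ} excluded a polynomial-time approximation scheme under the Unique Games Conjecture, and Shitov~\cite{Shi} proved that the exact problem is NP-complete. We know of no earlier hardness result for Problems~\ref{prm:subset}--\ref{prm:cross} with a ratio that grows with the dimension.

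\subsection{Organization}

Section~\ref{sec:reduction} builds the main reduction and proves Theorems~\ref{thm:main} and~\ref{thm:lowrank}. Section~\ref{sec:algorithms} contains the upper bounds. Section~\ref{sec:orthonormal} treats the spectral norm for matrices with orthonormal rows.

\section{A reduction from linear equations}\label{sec:reduction}

\subsection{The goal of the reduction}

The first column of $X_\cS^\dag$ is the shortest solution of $Xw = e_1$ supported on $\cS$. By scaling the other rows of $X$, we can make this column dominate the pseudoinverse. By scaling columns of $X$, we can make chosen coordinates of $w$ negligible. When $k = m$, the task then becomes a geometric one: among the vertices of a hyperplane arrangement, find the one that minimizes a given sum of squares.

Consider the affine space $u_1 + \dots + u_{K+1} = 1$ with the hyperplanes $u_i = 0$. Every vertex has norm $1$, although the centre of the simplex has norm about $K^{-1/2}$. Let us add the hyperplanes $u_a = \theta$, $a \in \overline{1,K}$, where $\theta \approx 1/K$. If almost all of them are used, we get a vertex near the centre. If only $\delta K$ of them are used, a mass of about $1 - \delta$ is left on a single coordinate, and almost nothing is gained.

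Our plan is to attach a linear equation to each new hyperplane, so that a group of hyperplanes can be used together only if their equations are consistent. We then rely on the following result.

\begin{theorem*}[Guruswami and Raghavendra~\cite{GR}]
Fix $\delta \in (0, 1/2)$. Given a system of $K$ linear equations with rational coefficients, it is NP-hard to distinguish between the following cases:
\begin{itemize}
    \item \textit{yes}: some rational vector satisfies at least $(1-\delta)K$ equations;
    \item \textit{no}: every rational vector satisfies at most $\delta K$ equations.
\end{itemize}
\end{theorem*}

A rational system with a real solution has a rational one, so we may equally speak of real vectors. For the rest of this section we fix a rational $\delta \in (0, 1/10]$ and a system
\begin{equation}\label{eqn:system}
\ell_a(t) = b_a^T t - \beta_a = 0\,, \quad a \in \overline{1,K}\,, \quad t \in \R^N.
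\end{equation}
We may assume the following without changing the answer.
\begin{itemize}
    \item All coefficients are integers.
    \item The vectors $b_a$ span $\R^N$, and $N \geq 1$. It suffices to keep a maximal set of unknowns with independent coefficient columns.
    \item $N + 1 \leq \delta K$, and $K$ exceeds any prescribed constant. It suffices to repeat all equations the same number of times.
\end{itemize}

\subsection{Separation of scales}

The new hyperplanes will be $u_a = \theta + H^a \ell_a(t)$, where $H$ is large. A large multiplier is needed to penalize inconsistent equations. The multipliers must also be very different from each other. Otherwise a tiny change of $t$ could raise many coordinates $u_a$ together, and the remaining mass would be spread among them. This subsection shows that geometric multipliers prevent this.

\begin{definition}
Let $J \subseteq \overline{1,K}$. An index $a \in J$ is \textit{leading} if $b_a$ is not in the span of $\{b_c : c \in J,\ c > a\}$. We denote the set of leading indices by $J_0$ and put $J_1 = J \setminus J_0$. The set $J$ is \textit{consistent} if the equations $\ell_a(t) = 0$, $a \in J$, have a common solution.
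\end{definition}

The vectors $b_c$, $c \in J_0$, form a basis of the span of $\{b_a : a \in J\}$. Let $\Delta \geq 1$ be an integer bounding the absolute values of all minors of the matrix with rows $b_a^T$. Hadamard's inequality provides such a number of polynomial bit length.

\begin{lemma}\label{lem:scales}
Let $\eta \in (0,1)$ and $H \geq 4N\Delta/\eta$. Suppose that $J \subseteq \overline{1,K}$ and $t \in \R^N$ satisfy $|H^c \ell_c(t)| \leq 2$ for all $c \in J_0$.
\begin{enumerate}[label=(\alph*)]
    \item If $J$ is consistent, then $|H^a \ell_a(t)| \leq \eta$ for all $a \in J_1$.
    \item If $|H^a \ell_a(t)| \leq 2$ for all $a \in J_1$, then $J$ is consistent.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}[wide]
    \item For $a \in J_1$, the vector $b_a$ is a unique linear combination of the leading vectors with larger indices. Hence there is an identity of affine functions
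    \[
    \ell_a = \rho_a + \sum_{c \in J_0,\ c > a} \mu_{ac}\, \ell_c
    \]
    with a constant $\rho_a$. By Cramer's rule, the numbers $\mu_{ac}$ are ratios of integer minors with a common nonzero denominator. Therefore $|\mu_{ac}| \leq \Delta$. The number $\rho_a = \sum_c \mu_{ac}\beta_c - \beta_a$ can be written over the same denominator, so either $\rho_a = 0$ or $|\rho_a| \geq 1/\Delta$.

    \item The leading equations are independent and thus have a common solution. It follows that $J$ is consistent if and only if $\rho_a = 0$ for all $a \in J_1$.

    \item At the given point $t$,
    \[
    H^a\, |\ell_a(t) - \rho_a| \leq \sum_{c \in J_0,\ c > a} |\mu_{ac}|\, H^{a-c}\, |H^c \ell_c(t)| \leq \frac{2N\Delta}{H} \leq \eta\,.
    \]
    With $\rho_a = 0$ this gives (a). Under the assumption of (b) it gives $|\rho_a| \leq 3/H < 1/\Delta$, so $\rho_a = 0$.\qedhere
\end{enumerate}
\end{proof}

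\subsection{An affine space and its sparse points}\label{sec:affine}

Let $s \geq 0$ be an integer, which will be the oversampling $k - m$. We set
\begin{gather*}
m = K - N + 1\,, \quad k = m + s\,, \quad L = K + s + 1\,, \quad n = L + K\,, \\
p = \lceil (1-\delta)K \rceil - N\,, \quad \theta = \frac{1}{p+s+1}\,, \quad \eta = \frac{\delta\theta}{K}\,, \quad H = \left\lceil \frac{4N\Delta}{\eta} \right\rceil.
\end{gather*}
Note that $m$ does not depend on $s$. Since $1/\theta \geq k - \delta K$ and $k \geq (1-\delta)K$, we have
\begin{equation}\label{eqn:theta}
\frac{1}{\theta} \geq (1-2\delta)k\,, \qquad \frac{1}{\theta} \geq (1-2\delta)K\,, \qquad \frac{1}{\theta} \leq n\,.
\end{equation}

We write vectors of $\R^n$ as $y = (u,f)$ with $u \in \R^L$ and $f \in \R^K$, so the coordinate $f_a$ has index $L + a$.

\begin{definition}
Let $\cA$ be the set of all $(u,f)$ such that $u_1 + \dots + u_L = 1$ and, for some $t \in \R^N$,
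\begin{equation}\label{eqn:affine}
u_a - f_a = \theta + H^a \ell_a(t) \quad \text{for all } a \in \overline{1,K}\,.
\end{equation}
For $\cS \subseteq \overline{1,n}$, let $\cA(\cS)$ be the set of points of $\cA$ that vanish outside $\cS$.
\end{definition}

The vector $t$ is determined by $(u,f)$, because the $b_a$ span $\R^N$. To eliminate it, take a rational $(K-N) \times K$ matrix $C$ whose rows form a basis of the left kernel of the matrix with rows $H^a b_a^T$. Define $g \in \R^K$ by $g_a = \theta - H^a\beta_a$, let $E = (I_K \ \ 0) \in \R^{K \times L}$, and let $\mathbf{1} \in \R^L$ be the vector of ones. Then
\begin{equation}\label{eqn:W}
\cA = \{ y : Wy = e_1 \}\,, \qquad
W = \begin{pmatrix} \mathbf{1}^T & 0 \\ C(E - g\mathbf{1}^T) & -C \end{pmatrix} \in \R^{m \times n}.
\end{equation}
The matrix $W$ has rank $m$. It can be computed in time polynomial in $s$ and in the size of~\eqref{eqn:system}. If $\cA(\cS)$ is nonempty, it is an affine space of dimension $|\cS| - \rank W_\cS$.

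The next two lemmas describe these spaces in the two cases.

\begin{lemma}\label{lem:yes}
In the yes case there is a set $\cS$ with $|\cS| = k$ and $\rank W_\cS = m$ such that all points $(u,f) \in \cA(\cS)$ have the same $f$, and one of them satisfies $\norms{u} \leq (1+\delta)\sqrt{\theta}$.
\end{lemma}

\begin{proof}
\begin{enumerate}[wide]
    \item Start from a consistent set of at least $p + N$ equations. Adding an equation whose coefficient vector lies outside the current span preserves consistency, so we can make the coefficient vectors span $\R^N$. Then discard equations outside a fixed basis until exactly $p + N$ remain. The resulting consistent set $J$ has $|J_0| = N$ and $|J_1| = p$. Put
    \[
    \cS = J_1 \,\cup\, \overline{K+1, L} \,\cup\, \{ L + a \,:\, a \in \overline{1,K} \setminus J \}\,.
    \]
    Its cardinality is $p + (s+1) + (K - p - N) = k$.

    \item A point of $\cA(\cS)$ has $u_c = f_c = 0$ for $c \in J_0$. By~\eqref{eqn:affine}, this means $H^c\ell_c(t) = -\theta$ for $c \in J_0$, and these $N$ equations have exactly one solution $t$. For each $a \in \overline{1,K} \setminus J_0$, exactly one of $u_a$, $f_a$ is required to vanish, and~\eqref{eqn:affine} determines the other. The $s+1$ coordinates $u_{K+1}, \dots, u_L$ are restricted only by their sum. Thus $\cA(\cS)$ is nonempty, has dimension $s$, and $f$ is constant on it. In particular, $\rank W_\cS = k - s = m$.

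    \item By Lemma~\ref{lem:scales}(a), $|u_a - \theta| \leq \eta$ for $a \in J_1$. Take the point at which $u_{K+1}, \dots, u_L$ are equal. Since $1 - p\theta = (s+1)\theta$, their common value differs from $\theta$ by at most $p\eta \leq \delta\theta$. So $u$ has $1/\theta$ nonzero coordinates, each of absolute value at most $(1+\delta)\theta$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:no}
In the no case, if $\cA(\cS)$ has dimension at most $s$, then every point $(u,f) \in \cA(\cS)$ satisfies
\[
\norms{u} \geq \frac{1 - 2\delta}{\sqrt{s+1}}\,.
\]
\end{lemma}

\begin{proof}
We may assume that $\norms{u} \leq 1$. Let $t$ correspond to $(u,f)$, and let $J = \{ a \in \overline{1,K} : L + a \notin \cS \}$.
\begin{enumerate}[wide]
    \item For $a \in J$ we have $f_a = 0$, so $|H^a\ell_a(t)| = |u_a - \theta| \leq 2$. By Lemma~\ref{lem:scales}(b) the set $J$ is consistent, and hence $|J| \leq \delta K$. By Lemma~\ref{lem:scales}(a),
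    \begin{equation}\label{eqn:pinned}
    |u_a - \theta| \leq \eta \quad \text{for } a \in J_1\,.
    \end{equation}
    Since $\eta < \theta$, these coordinates are nonzero, and so $J_1 \subseteq \cS$.

    \item Let $I = (\cS \cap \overline{1,L}) \setminus J_1$. We claim that $|I| \leq s+1$. Consider the linear space $\mathcal{D}$ of pairs $(u',t') \in \R^L \times \R^N$ such that $u'$ vanishes outside $I \cup J_1$ and
    \begin{equation}\label{eqn:directions}
    u'_a = H^a b_a^T t' \quad \text{for all } a \in J\,.
    \end{equation}
    The coordinates $u'_i$, $i \in I$, can be prescribed arbitrarily. Indeed, they fix $u'$ outside $J_1$, and in particular on $J_0$. The leading vectors are independent, so some $t'$ satisfies~\eqref{eqn:directions} on $J_0$. We then use~\eqref{eqn:directions} to define $u'$ on $J_1$. Therefore $\dim\mathcal{D} \geq |I|$.

    Put $f'_a = u'_a - H^a b_a^T t'$ for $a \in \overline{1,K}$. The map $(u',t') \mapsto (u',f')$ is injective. It sends every element of $\mathcal{D}$ with $\mathbf{1}^T u' = 0$ to a direction vector of $\cA(\cS)$. Hence $s \geq \dim\mathcal{D} - 1 \geq |I| - 1$.

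    \item By~\eqref{eqn:theta} and $\delta \leq 1/10$, we have $K(\theta + \eta) \leq (1+\delta)/(1-2\delta) \leq 2$. The vector $u$ vanishes outside $I \cup J_1$, so~\eqref{eqn:pinned} yields
    \[
    \sum_{i \in I} u_i = 1 - \sum_{a \in J_1} u_a \geq 1 - \delta K(\theta + \eta) \geq 1 - 2\delta\,.
    \]
    The Cauchy--Schwarz inequality completes the proof.\qedhere
\end{enumerate}
\end{proof}

\subsection{The complete reduction and main theorem}

It remains to rescale $W$. Let $\Omega \geq 1$ be an integer such that $\normf{W_\cS^\dag} \leq \Omega$ whenever $\rank W_\cS = m$. Adding columns cannot increase this norm, so it suffices to bound the inverses of nonsingular $m \times m$ submatrices. After clearing denominators, Cramer's rule and Hadamard's inequality give such an $\Omega$ in polynomial time. Define
\begin{equation}\label{eqn:X}
\Gamma = \frac{n\Omega}{\delta}\,, \qquad D = \diag(I_L,\ \Gamma I_K)\,, \qquad X = \diag(1,\ \Gamma I_{m-1})\, W D\,.
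\end{equation}

\begin{theorem}\label{thm:main}
Let $k = k(m)$ be admissible, and fix a rational $\delta \in (0, 1/10]$. There is a polynomial-time reduction that maps the system~\eqref{eqn:system} to a rational full-rank matrix $X \in \R^{m \times n}$ such that, for $\xi \in \{2,F\}$,
\begin{align*}
\opt_\xi(X,k) &\leq \frac{1+2\delta}{\sqrt{(1-2\delta)k}} && \text{in the yes case,} \\
\opt_\xi(X,k) &\geq \frac{1-2\delta}{\sqrt{k-m+1}} && \text{in the no case.}
\end{align*}
Consequently, for every fixed $\eps > 0$, the ratio $(1-\eps)\sqrt{k/(k-m+1)}$ is NP-hard for Problem~\ref{prm:subset} in both norms.
\end{theorem}

\begin{proof}
Take $s = k(m) - m$ in Subsection~\ref{sec:affine}, and define $X$ by~\eqref{eqn:X}. The solutions of $Xw = e_1$ are exactly the vectors $w = (u, f/\Gamma)$ with $(u,f) \in \cA$. We identify vectors indexed by $\cS$ with vectors of $\R^n$ supported on $\cS$.
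\begin{enumerate}[wide]
    \item The no case. Let $|\cS| \leq k$ and $\rank X_\cS = m$. Then $\rank W_\cS = m$, so $\cA(\cS)$ has dimension $|\cS| - m \leq s$. The vector $X_\cS^\dag e_1$ has the form $(u, f/\Gamma)$ with $(u,f) \in \cA(\cS)$. By Lemma~\ref{lem:no},
    \[
    \normf{X_\cS^\dag} \geq \norms{X_\cS^\dag} \geq \norms{u} \geq \frac{1-2\delta}{\sqrt{s+1}}\,.
    \]

    \item The yes case. Take $\cS$ and $(u,f)$ from Lemma~\ref{lem:yes}. The point $W_\cS^\dag e_1$ also lies in $\cA(\cS)$ and has the same $f$, so $\norms{f} \leq \norms{W_\cS^\dag e_1}$. The matrix with columns
    \[
    (u, f/\Gamma) \quad \text{and} \quad \Gamma^{-1} D^{-1} W_\cS^\dag e_i\,, \quad i \in \overline{2,m}\,,
    \]
    is a right inverse of $X_\cS$. The pseudoinverse has the least Frobenius norm among right inverses, and therefore
    \begin{equation}\label{eqn:yes_bound}
    \normxi{X_\cS^\dag} \leq \left( \norms{u}^2 + \Gamma^{-2}\normf{W_\cS^\dag}^2 \right)^{1/2} \leq (1+\delta)\sqrt{\theta} + \frac{\delta}{n} \overset{(*)}{\leq} (1+2\delta)\sqrt{\theta}\,,
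    \end{equation}
    where $(*)$ uses $\theta \geq 1/n$. The first inequality in~\eqref{eqn:theta} now gives the stated bound.

    \item The quotient of the two bounds is
    \[
    \frac{(1-2\delta)^{3/2}}{1+2\delta} \sqrt{\frac{k}{k-m+1}} \geq (1-5\delta)\sqrt{\frac{k}{k-m+1}}\,.
    \]
    Choose $\delta < \eps/5$. Running an algorithm with the ratio~\eqref{eqn:threshold} and evaluating the norm for its output then distinguishes the two cases. Since $m \geq (1-\delta)K$, the dimension can be made as large as required.\qedhere
\end{enumerate}
\end{proof}

\subsection{Column and cross approximations}

The same affine space gives hard instances of Problems~\ref{prm:column} and~\ref{prm:cross}. We now describe $\cA$ by a parametrization instead of by equations, and the selected columns correspond to the coordinates that vanish.

\begin{theorem}\label{thm:lowrank}
Fix $\eps > 0$ and $\xi \in \{2,F\}$.
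\begin{enumerate}[label=(\alph*)]
    \item The ratio $(1-\eps)\sqrt{r+1}$ is NP-hard for Problem~\ref{prm:column}, even for matrices with $r+1$ rows.
    \item The ratio $(1-\eps)(r+1)$ is NP-hard for Problem~\ref{prm:cross}, even for symmetric positive semidefinite matrices of rank $r+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}[wide]
    \item Construction. Take $s = 0$ and $r = n - m = K + N$. Let $B$ be a rational $(r+1) \times n$ matrix whose first row is a point of $\cA$ and whose other rows form a basis of $\ker W$. It has rank $r+1$. With $D$ from~\eqref{eqn:X}, compute an integer $\Lambda \geq 1/\big(\delta\,\sigma_{\min}(BD^{-1})\big)$ of polynomial bit length, and put
    \[
    A = \diag(1,\ \Lambda I_r)\, B D^{-1}.
    \]
    For a vector $\nu = (\nu_0, \nu') \in \R \times \R^r$ we have
    \begin{equation}\label{eqn:normal}
    \norms{A^T\nu} \geq \norms{\nu'}/\delta\,.
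    \end{equation}
    If $\nu_0 \neq 0$, then $A^T\nu = \nu_0 D^{-1}y$ for a point $y \in \cA$. This defines a bijection between the lines $\R\nu$ with $\nu_0 \neq 0$ and the points of $\cA$. Under it, $\nu$ is orthogonal to the $j$-th column of $A$ if and only if $y_j = 0$.

    If $\cC$ indexes $r$ independent columns, let $\nu_\cC$ be a unit normal to their span. Then $A - A_\cC A_\cC^\dag A = \nu_\cC \nu_\cC^T A$, and in both norms the error equals
    \[
    e(\cC) = \norms{A^T\nu_\cC}\,.
    \]
    The span of any set of at most $r$ columns lies in the span of $r$ independent columns. So the optimum of Problem~\ref{prm:column} is $e_* = \min_\cC e(\cC)$.

    \item The no case. Write $\nu_\cC = (\nu_0, \nu')$. If $\norms{\nu'} \geq \delta$, then $e(\cC) \geq 1$ by~\eqref{eqn:normal}. Otherwise $|\nu_0| \geq 1 - \delta$. The normal line is unique, so the corresponding point $y = (u,f)$ is the only point of $\cA$ vanishing on $\cC$. Lemma~\ref{lem:no} applies to the complement of $\cC$ and gives $e(\cC) \geq (1-\delta)\norms{u} \geq 1 - 3\delta$. Thus $e_* \geq 1 - 3\delta$.

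    \item The yes case. Take $\cS$ and $y = (u,f)$ from Lemma~\ref{lem:yes}, and let $\cC$ be the complement of $\cS$, so that $|\cC| = r$. If $\nu$ is orthogonal to the columns of $A_\cC$ and $\nu_0 = 0$, then $DA^T\nu$ lies in $\ker W$ and is supported on $\cS$. Since $W_\cS$ is invertible, $\nu = 0$. Hence the space of such normals has dimension at most one, so $A_\cC$ has rank $r$ and $\nu_\cC$ corresponds to $y$. As in~\eqref{eqn:yes_bound},
    \[
    e_* \leq \norms{D^{-1}y} \leq (1+2\delta)\sqrt{\theta} \overset{(*)}{\leq} \frac{1+2\delta}{\sqrt{(1-3\delta)(r+1)}}\,,
    \]
    where $(*)$ uses~\eqref{eqn:theta} and $r + 1 \leq (1+\delta)K$. The quotient of the two bounds on $e_*$ is at least $(1-7\delta)\sqrt{r+1}$. Taking $\delta < \eps/7$ proves (a).

    \item Cross approximation. Let $M = A^TA$, and suppose that $M_{\cR,\cC} = A_\cR^T A_\cC$ is invertible. Then $A_\cR$ and $A_\cC$ have rank $r$. The residual equals $A^T \Pi A$, where
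    \[
    \Pi = I_{r+1} - A_\cC \left(A_\cR^T A_\cC\right)^{-1} A_\cR^T\,.
    \]
    This matrix annihilates the columns of $A_\cC$ and fixes $\nu_\cR$, so $\Pi = \nu_\cR\nu_\cC^T/(\nu_\cC^T\nu_\cR)$. In both norms the error is
    \[
    \frac{e(\cR)\,e(\cC)}{|\nu_\cC^T\nu_\cR|} \geq e_*^2\,,
    \]
    with equality when $\cR = \cC$ is optimal for Problem~\ref{prm:column}. So the optimum of Problem~\ref{prm:cross} is $e_*^2$, and the two cases differ by a factor of at least $(1-14\delta)(r+1)$. Taking $\delta < \eps/14$ proves (b).\qedhere
\end{enumerate}
\end{proof}

\subsection{Relation to previous studies}

The simplex at the base of our construction is the classical extremal example for volume sampling~\cite{DRVW}. The same contrast between one unit coordinate and many small ones lies behind the integrality gap in~\cite{NST}. Geometric multipliers are a standard means of imposing a lexicographic order in linear programming.

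The new element is the family of hyperplanes~\eqref{eqn:affine}. By Lemma~\ref{lem:scales}, each usable equation beyond a basis holds one coordinate at the level $\theta$. The mass removed from the remaining $s+1$ coordinates is therefore controlled by the number of consistent equations. This turns the constant gap of~\cite{GR} into the entire gap of the simplex example, at the price of changing the dimension by a relative amount $O(\delta)$.

\section{Matching algorithms}\label{sec:algorithms}

\subsection{Rounding the convex relaxation}

For $z \in [0,1]^n$ let $Z(z) = \sum_j z_j x_jx_j^T$, and let $Y_\cS = X_\cS X_\cS^T$. The standard relaxations of Problem~\ref{prm:subset} are
\[
\rel_F = \min \tr Z(z)^{-1}, \qquad \rel_2 = \min \norms{Z(z)^{-1}}\,,
\]
where $z \in [0,1]^n$, $\sum_j z_j \leq k$ and $Z(z) \succ 0$. Indicator vectors show that $\rel_\xi \leq \opt_\xi(X,k)^2$. Both problems are convex, and the ellipsoid method~\cite{GLS} solves them in polynomial time to any inverse polynomial relative accuracy.

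For the Frobenius norm we combine two known tools. The first is proportional volume sampling~\cite{NST} with independent inclusion probabilities, in the form studied in~\cite{DLM}. The second is the greedy removal of~\cite{AB}. For the spectral norm we use~\eqref{eqn:KO} and the following consequence of the rounding theorem of Allen-Zhu, Li, Singh and Wang~\cite{ALSW}. There is an absolute constant $C_0$ such that, given $k \geq m$ and a feasible $z$, one can find in polynomial time a set $\cS_0$ with
\begin{equation}\label{eqn:ALSW}
|\cS_0| \leq C_0 k\,, \qquad Y_{\cS_0} \succeq \tfrac12 Z(z)\,.
\end{equation}

\begin{theorem}\label{thm:algorithms}
For all $k \in \overline{m,n}$, Problem~\ref{prm:subset} has deterministic polynomial-time algorithms with the ratios
\[
\sqrt{\frac{k + 2\sqrt{k}}{k-m+1}} \quad \text{for } \xi = F\,, \qquad\quad O\!\left(\frac{k}{k-m+1}\right) \quad \text{for } \xi = 2\,.
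\]
In particular, for every fixed $\eps > 0$ the ratio $(1+\eps)\sqrt{k/(k-m+1)}$ is achievable in polynomial time for $\xi = F$.
\end{theorem}

\begin{proof}
\begin{enumerate}[wide]
    \item A distribution on subsets. Compute a feasible $z$ for which $\tau = \tr Z(z)^{-1}$ is at most $(1 + \frac{1}{5k})\rel_F$. For $w \in [0,1]^n$ put
    \[
    \pi_w(\cS) = \prod_{j \in \cS} w_j \prod_{j \notin \cS}(1-w_j)\,.
    \]
    Draw an $m$-element set $\cB$ with probability $\det(X_\cB)^2 \prod_{j \in \cB} z_j / \det Z(z)$, and independently draw $\cR$ from $\pi_z$. By the Cauchy--Binet formula, the union $\cB \cup \cR$ equals $\cS$ with probability $\pi_z(\cS)\det Y_\cS/\det Z(z)$.

    Let $h(\cS) = \max\{|\cS|, k\} - m + 1$ and $\kappa = \E\, h(\cB \cup \cR)$. We have $h(\cB \cup \cR) \leq \max\{|\cR|, k\} + 1$. The mean and the variance of $|\cR|$ are at most $k$, so
    \[
    \kappa \leq k + 1 + \tfrac12 \E\big|\,|\cR| - \E|\cR|\,\big| \leq k + 1 + \tfrac12\sqrt{k} \leq k + \tfrac32\sqrt{k}\,.
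    \]

    \item Derandomization. Define the potential $\Phi(w) = P(w)/\det Z(w)$, where
    \[
    P(w) = \frac{\tr\adj Z(w)}{\tau} + \frac{1}{\kappa}\sum_{\cS} \pi_w(\cS)\, h(\cS) \det Y_\cS\,.
    \]
    Then $\Phi(z) = 2$. The functions $P(w)$ and $\det Z(w)$ are nonnegative on $[0,1]^n$ and affine in each coordinate. Hence any one coordinate can be replaced by $0$ or by $1$ so that the determinant stays positive and $\Phi$ does not increase. The potential can be evaluated in polynomial time by interpolation in $\zeta > 0$, using
    \[
    \sum_\cS \pi_w(\cS)\, \zeta^{|\cS|} \det Y_\cS = \prod_{j=1}^n (1 - w_j + w_j\zeta) \cdot \det\left( \sum_{j=1}^n \frac{w_j\zeta}{1 - w_j + w_j\zeta}\, x_jx_j^T \right).
    \]
    After $n$ replacements we obtain the indicator of a full-rank set $\cS_0$ with $\tr Y_{\cS_0}^{-1}/\tau + h(\cS_0)/\kappa \leq 2$. By the inequality of arithmetic and geometric means,
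    \begin{equation}\label{eqn:product}
    h(\cS_0) \tr Y_{\cS_0}^{-1} \leq \kappa\tau \leq \left(k + 2\sqrt{k}\right)\rel_F\,.
    \end{equation}

    \item Removal. Suppose that $|\cS| > m$ and $Y = Y_\cS \succ 0$. Deleting a column with $x_j^TY^{-1}x_j < 1$ preserves the rank and increases $\tr Y^{-1}$ by
    \[
    \frac{x_j^TY^{-2}x_j}{1 - x_j^TY^{-1}x_j}\,.
    \]
    Over $j \in \cS$, the numerators sum to $\tr Y^{-1}$, and the denominators are nonnegative and sum to $|\cS| - m$. So some deletion multiplies the trace by at most $(|\cS|-m+1)/(|\cS|-m)$. Starting from $\cS_0$, delete columns while more than $k$ remain. The factors telescope to $h(\cS_0)/(k-m+1)$, and~\eqref{eqn:product} gives the Frobenius norm ratio.

    This ratio is at most $(1+\eps)\sqrt{k/(k-m+1)}$ if $k \geq \eps^{-2}$. For smaller $k$, exhaustive search takes polynomial time.

    \item The spectral norm. Compute a feasible $z$ with $\norms{Z(z)^{-1}} \leq 2\rel_2$, and then $\cS_0$ as in~\eqref{eqn:ALSW}. Thus $\norms{X_{\cS_0}^\dag}^2 \leq 4\rel_2$. If $|\cS_0| \leq k$, return $\cS_0$. Otherwise apply~\eqref{eqn:KO} to $X_{\cS_0}$ and obtain
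    \[
    \norms{X_\cS^\dag}^2 \leq \frac{4C_0 k \rel_2}{\left(\sqrt{k} - \sqrt{m-1}\right)^2} \leq \frac{16\, C_0 k^2}{(k-m+1)^2}\,\rel_2\,. \qedhere
    \]
\end{enumerate}
\end{proof}

\subsection{The remaining gap for square submatrices}

Goreinov, Tyrtyshnikov and Zamarashkin~\cite{GTZ} conjectured that every real $m \times n$ matrix with orthonormal rows has an $m \times m$ submatrix whose inverse has spectral norm at most $\sqrt{n}$. The conjecture has been proved for $m = 2$~\cite{SP} and is open in general; see~\cite{Sun} for its status.

\begin{proposition}\label{stt:gtz}
If the conjecture holds, then $\rel_2 \leq \opt_2(X,k)^2 \leq k\rel_2$. In that case the number $\opt_2(X,m)$ can be estimated in polynomial time within the factor $(1+\eps)\sqrt{m}$, for every fixed $\eps > 0$.
\end{proposition}

\begin{proof}
Take a feasible rational point $z_j = n_j/q$. Form a matrix $X'$ with $n_j$ copies of each column $x_j$. It has at most $kq$ columns, and $X'X'^T = qZ(z)$. Apply the conjecture to $(X'X'^T)^{-1/2}X'$. The selected submatrix is invertible, so its columns come from a set $\cS$ of $m$ distinct indices, and
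\[
\norms{X_\cS^{-1}}^2 \leq kq\, \norms{(X'X'^T)^{-1}} = k\, \norms{Z(z)^{-1}}\,.
\]
It remains to take the infimum over $z$.
\end{proof}

Theorem~\ref{thm:main} applies to estimating the optimal value as well as to finding a subset. So, if the conjecture is true, $\sqrt{m}$ is the exact threshold for estimating $\opt_2(X,m)$.

\section{Matrices with orthonormal rows}\label{sec:orthonormal}

For the spectral norm with oversampling, the ratio in Theorem~\ref{thm:algorithms} is the square of the one in Theorem~\ref{thm:main}. We now show that the former is close to the truth once $k \geq m + \sqrt{m}$. As in~\cite{CM}, we reduce from exact cover, but each set is represented by a large random orthonormal basis instead of a single vector.

\subsection{Small singular values of a random corner}

Let $\sigma_j^{\uparrow}$ denote the $j$-th smallest singular value. In this section $c_i$ and $C_i$ are positive absolute constants. We use two facts about matrices with independent standard Gaussian entries. By a theorem of Szarek~\cite{Sza}, a $q \times q$ matrix $G$ satisfies
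\begin{equation}\label{eqn:szarek}
\Prob\left( \sigma_j^{\uparrow}(G) > C_1 j/\sqrt{q} \right) \leq C_1 e^{-c_1j^2}, \quad 1 \leq j \leq q/2\,.
\end{equation}
A $d \times q$ matrix $G$ with $d \geq q$ satisfies~\cite{DS}
\begin{equation}\label{eqn:tall}
\Prob\left( \sigma_{\min}(G) \leq \sqrt{d} - \sqrt{q} - \lambda \right) \leq e^{-\lambda^2/2}, \quad \lambda > 0\,.
\end{equation}

\begin{lemma}\label{lem:corner}
Let $M$ be the leading $q \times q$ block of a Haar distributed orthogonal $d \times d$ matrix, and let $q' = \min\{q, d-q\}$. For $1 \leq j \leq q'/2$,
\[
\Prob\left( \sigma_j^{\uparrow}(M) > C_2 j/q' \right) \leq C_2 e^{-c_1j^2}.
\]
\end{lemma}

\begin{proof}
By the CS decomposition, the two diagonal blocks of an orthogonal matrix have the same singular values, apart from those equal to $1$. So we may assume $q = q' \leq d/2$.

Let $G = QR$ be the polar decomposition of a Gaussian $d \times q$ matrix, with $R = (G^TG)^{1/2}$. The factors are independent, and the top square block of $Q$ is distributed as $M$. The top square block of $G$ is then $MR$, and $\sigma_j^{\uparrow}(MR) \geq \sigma_j^{\uparrow}(M)\,\sigma_{\min}(R)$. Taking $\lambda = \sqrt{q}/5$ in~\eqref{eqn:tall} shows that $\sigma_{\min}(R) \geq \sqrt{q}/5$ with probability at least $c_2 = 1 - e^{-1/50}$. By independence and~\eqref{eqn:szarek},
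\[
c_2\, \Prob\left( \sigma_j^{\uparrow}(M) > 5C_1j/q \right) \leq \Prob\left( \sigma_j^{\uparrow}(MR) > C_1j/\sqrt{q} \right) \leq C_1e^{-c_1j^2}. \qedhere
\]
\end{proof}

\subsection{The randomized reduction}

\begin{theorem}\label{thm:orthonormal}
Fix $\eps \in (0,1/2)$ and an admissible $k = k(m)$. Unless $\mathrm{NP} \subseteq \mathrm{BPP}$, no randomized polynomial-time algorithm for Problem~\ref{prm:subset} with $\xi = 2$ achieves, with probability at least $2/3$ and for all large $m$, the ratio
\[
\frac{m^{1-\eps}}{k - m + \sqrt{m}}\,.
\]
This holds even if the input is restricted to matrices with $XX^T = 3I$.
\end{theorem}

\begin{proof}
\begin{enumerate}[wide]
    \item Construction. Consider a ground set $\overline{1,N}$, with $N$ divisible by $3$, and a family of $N$ triples such that every element lies in exactly three of them. Deciding whether some $N/3$ triples cover the ground set is NP-complete~\cite{Gon}. We may assume that $N$ is large. Let
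    \[
    h = N^{\lceil 4/\eps \rceil}, \qquad m = Nh\,, \qquad s = k - m\,,
    \]
    so that $N^2 \leq m^{\eps/2}$. We may also assume $s \leq m^{1-\eps}$, since otherwise the ratio is less than $1$.

    Split the coordinates of $\R^m$ into $N$ groups of size $h$, one for each element. For each triple $T$, draw an independent Haar orthogonal matrix $O_T$ of order $3h$. Place its columns in the three groups belonging to $T$, with zeros elsewhere. Together these columns form $X \in \R^{m \times 3m}$, and $XX^T = 3I$.

    If an exact cover exists, the columns of its triples form an orthonormal basis, so $\opt_2(X,k) \leq 1$. In the next two steps we assume that there is no exact cover.

    \item Some triple is used partially. Fix $\cS$ with $|\cS| \leq k$, and let $q_T$ be the number of its columns that come from $T$. If the three triples containing some element contribute fewer than $h$ columns in total, then $\rank X_\cS < m$. For every other $\cS$ we claim that some triple satisfies
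    \begin{equation}\label{eqn:mixed}
    h/N \leq q_T \leq 3h - h/N\,.
    \end{equation}
    If none does, then the triples with $q_T > 3h - h/N$ cover the ground set, because $3h/N < h$. There are at least $N/3 + 1$ of them. Hence $|\cS| \geq (N/3+1)(3h - h/N) \geq m + 2h > k$, a contradiction.

    \item A partially used triple forces a small singular value. Fix $T$ satisfying~\eqref{eqn:mixed}, put $q = q_T$, and condition on the matrices of all other triples. Let
    \[
    j = s + \left\lceil C_3\sqrt{m} \right\rceil, \qquad \tau = \frac{C_2\, jN}{h} = \frac{C_2\, jN^2}{m}\,,
    \]
    where $c_1C_3^2 = 3$. For large $N$ we have $s < j \leq h/(2N)$.

    At most $k - q$ selected columns come from other triples. So there is a subspace $\cZ \subseteq \R^m$ of dimension $m - (k-q) = q - s$ orthogonal to all of them. Let $\Pi$ be the restriction to the $3h$ coordinates of $T$. Choose a $q$-dimensional subspace $\cZ' \subseteq \R^{3h}$ containing $\Pi\cZ$. Both subspaces can be chosen independently of $O_T$.

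    Consider the map that takes a vector of $\cZ'$ to its inner products with the $q$ selected columns of $O_T$. In an orthonormal basis of $\cZ'$, its matrix is distributed as $M$ in Lemma~\ref{lem:corner}. Thus, with probability at least $1 - C_2e^{-3m}$, it has norm at most $\tau$ on some $j$-dimensional subspace $\mathcal{U} \subseteq \cZ'$. The vectors $v \in \cZ$ with $\Pi v \in \mathcal{U}$ form a space of dimension at least $(q-s) - (q-j) > 0$. They satisfy $\norms{X_\cS^Tv} \leq \tau\norms{\Pi v} \leq \tau\norms{v}$, so $\sigma_m(X_\cS) \leq \tau$.

    There are at most $2^{3m}$ sets $\cS$. By the union bound, with probability $1 - o(1)$ we have $\sigma_m(X_\cS) \leq \tau$ for all $\cS$ with $|\cS| \leq k$.

    \item Rational entries. A Haar orthogonal matrix can be generated as a product of a sign matrix and Householder reflections computed from Gaussian vectors~\cite{Ste}. Rounding the reflection vectors to polynomially many bits gives a rational matrix that is still exactly orthogonal. In this way we sample in polynomial time a rational matrix $\widetilde{X}$ with $\norms{\widetilde{X} - X} \leq \tau$, with probability $1 - o(1)$. The identity $\widetilde{X}\widetilde{X}^T = 3I$ is preserved, and so is the bound $\opt_2(\widetilde{X},k) \leq 1$ when an exact cover exists. When there is none, with probability $1 - o(1)$,
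    \[
    \opt_2(\widetilde{X},k) \geq \frac{1}{2\tau} \geq \frac{c_3\, m^{1-\eps/2}}{s + \sqrt{m}}\,.
    \]
    For large $m$ this exceeds twice the ratio in the statement. An algorithm with that ratio would therefore decide exact cover with bounded error.\qedhere
\end{enumerate}
\end{proof}

\section{Conclusion}

We have determined the approximation threshold of subset selection in the Frobenius norm. Assuming $\mathrm{P} \neq \mathrm{NP}$, it equals $\sqrt{k/(k-m+1)}$ for every admissible $k$, up to a factor arbitrarily close to $1$. In the same sense, the Frobenius norm thresholds for column and cross approximation are $\sqrt{r+1}$ and $r+1$. In each case an efficient algorithm cannot, in the worst case, benefit from the presence of a nearly perfect selection.

In the spectral norm, the barrier method combined with convex relaxation is optimal up to the factor $O(m^\eps)$ for $k \geq m + \sqrt{m}$, provided that $\mathrm{NP} \not\subseteq \mathrm{BPP}$.

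Two questions remain open. For $k = m$, the best spectral norm ratio for finding a subset lies between $(1-\eps)\sqrt{m}$ and $m$. It is also unknown whether the sharp constants of Theorems~\ref{thm:main} and~\ref{thm:lowrank} persist for matrices with polynomially bounded condition number.

\end{document}
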